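\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\PK}{\mathrm{PK}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\veps}{\varepsilon}
\newcommand{\halmos}{\hfill$\Box$\medskip}

\title{Poisson-Kingman Sampling Formulae for $\Lambda$-Coalescents\\ with Lower Index above $\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We obtain an asymptotic counterpart of the Ewens sampling formula for every $\Lambda$-coalescent with infinite-alleles mutation whose lower index exceeds $\sqrt2$. This means that $\Lambda[0,x]\le C(x/y)^a\Lambda[0,y]$ for $0<y\le x\le1$, with some $a<2-\sqrt2$. Neither a density nor regular variation is assumed, and every $\Lambda$ with an atom at $0$ qualifies. The probability of the observed frequency spectrum is an explicit product of Poisson weights, multiplied by a factor that converges in probability to a finite, positive limit. The law of the allelic partition is mutually absolutely continuous with an explicit Poisson-Kingman law. It follows that the first $o(n)$ components of the spectrum are independent Poisson variables up to a vanishing total variation error, and that an integral test decides which models in the class can be told apart from one locus. The value $\sqrt2$ cannot be lowered: for $1<\beta\le\sqrt2$, the allelic partition of the Beta$(2-\beta,\beta)$-coalescent is singular to every Poisson-Kingman partition with fixed total mass.
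\end{abstract}

\section{Introduction}

Ewens (1972) found the distribution of the allele counts in a sample from a neutral population. His formula can be reached in two ways: by placing mutations on the coalescent tree of Kingman (1982), or by sampling from the normalised jumps of a gamma subordinator, as in Kingman (1975).

Each construction has been generalised. Other subordinators give the Poisson-Kingman models of Pitman (2003), whose sampling formulae are explicit. Other trees give the $\Lambda$-coalescents of Pitman (1999) and Sagitov (1999), which describe populations with highly skewed offspring numbers, but whose sampling probabilities are in general available only through a recursion of M\"ohle (2006).

Let $\bfM_n=(M_{1n},\dots,M_{nn})$ be the frequency spectrum of a sample of size $n$, so that $M_{jn}$ alleles have $j$ representatives, and let $K_n=\sum_jM_{jn}$. Maller \& Shemehsavar (2023) treat the stable model $\PD_\alpha$ and its relatives as gene sampling models, and derive from their product-form likelihoods a normal limit for $\bfM_n$ given $K_n$. This raises a question: do such likelihoods describe genes sampled from a genealogy with multiple mergers? As an exact statement, the answer for $\PD_\alpha$ and all other Gibbs-type models is no (Albuquerque, Mac\^edo \& Ospina 2026).

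We show that for large samples the answer is yes, once the subordinator is matched to the genealogy. We assume that, for some constants $C_0$ and $a$,
\begin{equation}\label{H}
\Lambda[0,x]\le C_0\,(x/y)^a\,\Lambda[0,y]\quad(0<y\le x\le1),\qquad 0\le a<2-\sqrt2 .
\end{equation}
We call the supremum of $2-a$, over exponents for which the first inequality holds, the lower index of $\Lambda$. Condition \eqref{H} covers every $\Lambda$ with a Kingman component, every $\Lambda$ with $\Lambda[0,y]$ regularly varying at $0$ with index below $2-\sqrt2$, and irregular measures such as $\sum_{k\ge1}2^{-k/2}\delta_{2^{-k}}$.

Section \ref{s2} states and proves the sampling formula. Section \ref{s3} deduces Poisson and normal approximations for the spectrum. Section \ref{s4} gives a test for equivalence with other Poisson-Kingman models and shows that the bound on $a$ is sharp. Earlier work is discussed in Section \ref{s5}, and two lemmas are proved in the appendix.

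\section{Limiting Form of the Sampling Formula as $n\to\infty$}\label{s2}

Fix a finite nonzero measure $\Lambda$ on $[0,1]$ and a mutation rate $\theta>0$ per lineage. Start from the singletons of $[n]=\{1,\dots,n\}$, all of them live. When $l$ blocks are live, any given $m\ge2$ of them merge at rate
\[
\lambda_{l,m}=\int y^{m-2}(1-y)^{l-m}\Lambda(\mathrm{d}y),
\]
and each is frozen by a mutation at rate $\theta$. The frozen blocks form the allelic partition $\Pi_n$. These processes are restrictions of one process on $\N$, which ends in an exchangeable partition $\Pi$ (Dong, Gnedin \& Pitman 2007). Write $A$ for the law of $\Pi$. If $\pi$ is a partition of $[n]$ with block sizes $\bn=(n_1,\dots,n_k)$, write $A(\pi)=A(\bn)=\PP(\Pi_n=\pi)$. We use the same convention for other functions of block sizes.

Next let $\rho(x)=w(x)/x$ be the L\'evy density of a driftless subordinator. Let $\eta$ be the Poisson process of its jumps up to time $1$, and $T$ their sum. On $(0,\infty)$, $T$ has density
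\[
f(z)=z^{-1}\EE[w(z-T);T<z].
\]
When $0<f(z)<\infty$, weight the law of $\eta$ by $w(z-T)\one_{\{T<z\}}/(zf(z))$, add the point $z-T$, and divide all points by $z$. Sampling from these frequencies gives the Poisson-Kingman partition law $\PK(\rho\mid z)$. This is the model conditioned on $T=z$, and the added point is a size-biased pick (Perman, Pitman \& Yor 1992; Pitman 2003).

The subordinator we associate with $(\Lambda,\theta)$ has Laplace exponent $\Phi$, where
\begin{equation}\label{Phi}
\psi(u)=\int\frac{e^{-uy}-1+uy}{y^2}\,\Lambda(\mathrm{d}y),\qquad
\Phi(u)=\int_0^u\frac{\theta v}{\theta v+\psi(v)}\rmd v .
\end{equation}
Here and below, integrands are defined at $y=0$ by continuity. Under \eqref{H}, Lemma \ref{L1} shows that $\Phi'$ is the Laplace transform of a probability density $w$, so the L\'evy density is $\rho(x)=w(x)/x$. Put
\begin{equation}\label{mu}
\mu_j(u)=\int_0^\infty e^{-ux}\frac{(ux)^j}{j!}\rho(x)\rmd x=\frac{u^j|\Phi^{(j)}(u)|}{j!},\qquad j\ge1 .
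\end{equation}

\begin{theorem}\label{main}
Assume \eqref{H}, and let $\theta>0$. Then $A$ and $G=\PK(\rho\mid1)$ are mutually absolutely continuous. Moreover, as $n\to\infty$,
\begin{equation}\label{formula}
\left.\frac{n\,e^{-\Phi(n)}\prod_{j=1}^n\mu_j(n)^{m_j}/m_j!}{\PP(\bfM_n=\bfm)}\right|_{\bfm=\bfM_n}
\longrightarrow\ Y:=f(1)\frac{\mathrm{d}G}{\mathrm{d}A}(\Pi)
\end{equation}
in $L^1$, and $0<Y<\infty$ almost surely.
\end{theorem}

\noindent{\bf Remark.} For Kingman's coalescent, $\Lambda=\delta_0$, we have $\Phi(u)=2\theta\log(1+u/(2\theta))$. The subordinator is then a gamma process, the numerator of \eqref{formula} is proportional to Ewens' formula, and $Y$ is constant.

\medskip\noindent{\bf Proof of Theorem \ref{main}:}
Constants $c,C>0$ may change from line to line and depend only on $\Lambda$, $\theta$ and the constants in \eqref{H}. Put $w_j(u)=j\mu_j(u)$. For block sizes $\bn$ with sum $n$, define
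\begin{equation}\label{p}
p_u(\bn)=\frac{e^{-\Phi(u)}}{(n-1)!}\prod_{i}(n_i-1)!\,w_{n_i}(u),\qquad p(\bn)=p_n(\bn).
\end{equation}
There are $n!/\prod_j(j!^{m_j}m_j!)$ partitions with spectrum $\bfm$, so the left side of \eqref{formula} is
\[
Y_n=p(\Pi_n)/A(\Pi_n).
\]

Let $\lambda_n=\sum_{m\ge2}\binom nm\lambda_{n,m}$. Conditioning on the first event gives M\"ohle's recursion: for $n\ge2$,
\begin{equation}\label{mohle}
A(\bn)=\frac1{\lambda_n+\theta n}\Big(\theta\sum_{i:n_i=1}A(\bn\setminus i)
+\sum_i\sum_{d=1}^{n_i-1}\binom{n_i}{d+1}\lambda_{n,d+1}A(\bn-d\mathbf{e}_i)\Big).
\end{equation}
Here $\bn\setminus i$ omits the $i$th part and $\bn-d\mathbf{e}_i$ reduces it by $d$. Since $\lambda_{n,2}>0$, every $A(\bn)$ is positive.

We show that $p$ nearly satisfies one side of \eqref{mohle} on typical partitions, with summable relative errors. The estimates are in the next two lemmas, proved in the appendix.

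\begin{lemma}\label{L1}
Under \eqref{H}, $\Phi'$ is the Laplace transform of a probability density $w$. Both $w$ and $f$ are positive and continuous on $(0,\infty)$. With $G^z=\PK(\rho\mid z)$, each $G^z(\bn)$ is continuous in $z$, and
\begin{equation}\label{mix}
p(\bn)=\int_0^\infty\frac{n^{n+1}z^ne^{-nz}}{n!}\,f(z)G^z(\bn)\rmd z .
\end{equation}
\end{lemma}

Given a cutoff $L_n$, let $\cT$ be the linear operator on the right of \eqref{mohle} with the terms $d>L_n$ omitted.

\begin{lemma}\label{L2}
Under \eqref{H} there are $\veps\in(0,1)$, cutoffs $1\le L_n=o(n)$, and sets $\cG_n\subset\cG_n'$ of partitions of $[n]$, defined through their block sizes, such that the following hold for large $n$. Write $\cG=\bigcup_n\cG_n$.
\begin{itemize}
\item[(i)] $\cT p\le(1+Cn^{-1-\veps})p$ on $\cG_n'$.
\item[(ii)] $\cT(p\one_{\cG})\le Cnp$ on all partitions of $[n]$, and $\sum_{\pi\notin\cG_n}p(\pi)\le Cn^{-10}$.
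\item[(iii)] From $n$ live blocks, the next event reduces their number by more than $L_n$ with probability at most $Cn^{-1-\veps}$.
\item[(iv)] For each $k$ there is $k'\ge k$ with the following property. If $n>k'$, $\pi\in\cG_n$, and $\pi'$ is a partition of $[n]$ obtained by replacing at most $k$ blocks of $\pi$ with at most $k$ others, then $\pi'\in\cG_n'$.
\end{itemize}
\end{lemma}

The gamma density in \eqref{mix} tends to $0$ uniformly outside each neighbourhood of $1$, and $f$ is integrable. Hence, for a fixed partition $\pi$ of $[l]$,
\begin{equation}\label{weak}
\EE[Y_n;\Pi_l=\pi]\to f(1)G(\pi),\qquad c_n:=\EE Y_n\to f(1)>0 .
\end{equation}
In particular $c_n$, the total mass of $p$ on partitions of $[n]$, is bounded away from $0$ and $\infty$.

\smallskip\noindent{\it Step 1: domination.}
Call the number of live blocks the level. It is strictly decreasing at each event. If the process started from $[n]$ visits level $l\ge1$, label the live blocks in order of their least elements, and let $\Pi_{n,l}$ be the partition of $[l]$ recording which of them end in the same allele. Given the history up to arrival at level $l$, this partition has law $A$.

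Fix a large $k<n$. Let $\kappa\ge1$ be the first level visited that is at most $k$, and put
\[
U_{n,k}=p(\Pi_{n,\kappa})/A(\Pi_{n,\kappa}).
\]
This is bounded above and below by positive constants depending only on $k$. Its conditional mean, given the history up to arrival at $\kappa$, is $c_\kappa$.

Call a jump from level $l$ large if its size exceeds $L_l$. Let $\cE'_{n,k}$ be the event that, at every visited level $l>k$, the jump is not large and $\Pi_{n,l}\in\cG'_l$. Let $\cE_{n,k}\subset\cE'_{n,k}$ require in addition that $\Pi_{n,l}\in\cG_l$ at every visited level $l\ge\kappa$. Define
\[
B(\pi)=\EE[U_{n,k};\Pi_n=\pi,\ \cE_{n,k}],\qquad B'(\pi)=\EE[U_{n,k};\Pi_n=\pi,\ \cE'_{n,k}].
\]
For $n\le k$ put $B=p\one_\cG$ and $B'=p$. Conditioning on the first event gives $B'=\one_{\cG'_n}\cT B'$ for $n>k$. By Lemma \ref{L2}(i) and induction on $n$,
\begin{equation}\label{dom}
B\le B'\le p\prod_{l>k}(1+Cl^{-1-\veps})\le(1+Ck^{-\veps})p .
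\end{equation}

\smallskip\noindent{\it Step 2: $\cE_{n,k}$ carries almost all the weight.}
We claim that
\begin{equation}\label{loss}
\EE[U_{n,k};\cE_{n,k}^c]\le Ck^{-\veps}\qquad(n>k).
\end{equation}
By Lemma \ref{L2}(iii), the probability of a large jump from some level above $k$ is at most $Ck^{-\veps}$. Since $c_\kappa\le C$, the same bound holds with the weight $U_{n,k}$.

If there is no large jump then $\kappa\ge k/2$. By (ii), the event $\Pi_{n,\kappa}\notin\cG_\kappa$ then has weight at most $Ck^{-10}$.

In the remaining case there is a lowest visited level $l>k$ with $\Pi_{n,l}\notin\cG_l$. We have $B\le Cp\one_\cG$ by \eqref{dom}. So the Markov property at level $l$ and (ii) bound the weight of this case by
\[
\sum_{l>k}\ \sum_{\pi\notin\cG_l}\cT B(\pi)\le C\sum_{l>k}l\cdot l^{-10}.
\]
This proves \eqref{loss}.

\smallskip\noindent{\it Step 3: convergence.}
As $k\to\infty$, uniformly in $n>k$, both $c_n$ and $\EE U_{n,k}=\EE c_\kappa$ tend to $f(1)$. By \eqref{loss}, so does $\sum_\pi B(\pi)$. With \eqref{dom} this gives $\sum_\pi|p(\pi)-B(\pi)|\to0$. Using \eqref{loss} again,
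\begin{equation}\label{cauchy}
\lim_{k\to\infty}\ \sup_{n>k}\ \EE\big|Y_n-\EE[U_{n,k}\mid\Pi_n]\big|=0 .
\end{equation}

By \eqref{H}, $\lambda_n\ge\binom n2\lambda_{n,2}\ge cn^{2-a}$, so $\sum_n1/\lambda_n<\infty$. The process on $\N$ therefore has finitely many live blocks at every positive time. Let $t_k>0$ be the time at which it first has at most $k$. Once $[n]$ meets all the blocks that are live at time $t_k/2$, the variable $U_{n,k}$ no longer depends on $n$; call its final value $U_k$.

By bounded convergence and martingale convergence, $\EE[U_{n,k}\mid\Pi_n]\to\EE[U_k\mid\Pi]$ in $L^1$. So \eqref{cauchy} shows that $Y_n$ converges in $L^1$ to some function $Y$ of $\Pi$. By \eqref{weak}, $Y\rmd A=f(1)\rmd G$.

\smallskip\noindent{\it Step 4: positivity.}
Let $\mathcal H$ be the event, determined by the history up to arrival at $\kappa$, that some value of $\Pi_{n,\kappa}$ would make $\cE_{n,k}$ occur. By \eqref{loss},
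\[
c\,\PP(\mathcal H^c)\le\EE[c_\kappa;\mathcal H^c]=\EE[U_{n,k};\mathcal H^c]\le Ck^{-\veps}.
\]
Changing $\Pi_{n,\kappa}$ replaces at most $k$ blocks of each $\Pi_{n,l}$ with at most $k$ others. Hence (iv) gives $\mathcal H\subset\cE'_{n,k'}$ for $n>k'$.

Apply \eqref{dom} with $k'$ in place of $k$, and use the lower bound on $U_{n,k'}$. This gives $\PP(\Pi_n=\pi,\mathcal H)\le C_kp(\pi)$, with $C_k$ independent of $n$ and $\pi$. Summing over those $\pi$ with $p(\pi)\le\delta A(\pi)$, we get
\[
\PP(Y_n\le\delta)\le Ck^{-\veps}+C_k\delta .
\]
Let $n\to\infty$, then $\delta\downarrow0$, then $k\to\infty$. It follows that $Y>0$ almost surely, so $A\ll G$ as well. \halmos

\section{Large Sample Limit for the Frequency Spectrum}\label{s3}

Theorem \ref{main} carries every almost sure property of $G$ over to the coalescent. It also carries over distributional approximations, because these survive a change of density. Let $Z_{jn}$, $j\ge1$, be independent Poisson variables with means $\mu_j(n)$.

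\begin{theorem}\label{poisson}
Assume \eqref{H}. If $J=J_n=o(n)$, then
\begin{equation}\label{tv}
d_{TV}\big((M_{jn})_{j\le J},\ (Z_{jn})_{j\le J}\big)\to0 .
\end{equation}
If in addition $\Lambda[0,y]$ is regularly varying at $0$ with index $\alpha\in(0,2-\sqrt2)$, then for fixed $J$, in distribution,
\begin{equation}\label{clt}
\sqrt{K_n}\Big(\frac{M_{jn}}{K_n}-\frac{\mu_j(n)}{\Phi(n)}\Big)_{j\le J}\longrightarrow N(\mathbf0,\mathbf Q).
\end{equation}
Here $\mathbf Q=(q_i\one_{\{i=j\}}-q_iq_j)_{i,j\le J}$ and $q_j=\alpha\Gamma(j-\alpha)/(j!\,\Gamma(1-\alpha))$.
\end{theorem}

\noindent{\bf Remark.} The matrix $\mathbf Q$ is the one found by Maller \& Shemehsavar (2023) for $\PD_\alpha$ and its two-parameter relatives.

\medskip\noindent{\bf Proof of Theorem \ref{poisson}:}
For later use we prove \eqref{tv} for any L\'evy density $\rho$ with $0<f(1)<\infty$, and any exchangeable law $A'\ll\PK(\rho\mid1)$. The means $\mu_j$ are then given by the integral in \eqref{mu}.

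Delete a size-biased pick from the frequencies under $A'$. By the definition of $\PK(\rho\mid1)$, the remaining points have a density $\varphi$ with respect to the law of $\eta$. Let $\eta_\delta$ be the restriction of $\eta$ to $(0,\delta]$. Reverse martingale convergence and Kolmogorov's zero-one law give $\EE[\varphi\mid\eta_\delta]\to1$ in $L^1$ as $\delta\downarrow0$. The deleted point exceeds $\delta$ with probability tending to $1$. Therefore
\begin{equation}\label{small}
d_{TV}\big(\text{frequencies in $(0,\delta]$ under }A',\ \eta_\delta\big)\to0\qquad(\delta\downarrow0).
\end{equation}

Let $T_\delta$ be the sum of these small frequencies. Given the frequencies, a binomial$(n,T_\delta)$ number of sampled individuals fall in the corresponding alleles. Replacing this number by a Poisson$(nT_\delta)$ variable costs at most $\EE T_\delta$ in total variation (Barbour \& Hall 1984), and $\EE T_\delta\to0$. After the replacement, the points $x$ receive independent Poisson$(nx)$ counts.

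Give such counts to the points of $\eta$ above $\delta$ too. The numbers of points of $\eta$ with count $j$ are then distributed as the $Z_{jn}$. In both systems only finitely many points exceed $\delta$, and their counts all exceed $J_n$ with probability tending to $1$. Letting $n\to\infty$ and then $\delta\downarrow0$ proves \eqref{tv}.

When this coupling succeeds, $|K_n-\sum_jZ_{jn}|$ is at most the number of points above $\delta$ in the two systems. The sum $\sum_jZ_{jn}$ is Poisson with mean $\Phi(n)$. Given this sum, the $Z_{jn}$ are multinomial with probabilities $\mu_j(n)/\Phi(n)$.

Under regular variation, Karamata's theorem shows that $\psi''$ has index $-\alpha$, so $\Phi$ has index $\alpha$. The monotone density theorem gives $\mu_j(n)/\Phi(n)\to q_j$. The multinomial central limit theorem now yields \eqref{clt}. \halmos

\section{Comparison with the Ewens and Pitman Sampling Formulae}\label{s4}

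\subsection{A test for equivalence}

\begin{theorem}\label{test}
Assume \eqref{H}. Let $\tilde\rho(x)=\tilde w(x)/x$ be a L\'evy density, positive on $(0,1]$, for which $\PK(\tilde\rho\mid1)$ is defined. Then $A$ and $\PK(\tilde\rho\mid1)$ are mutually absolutely continuous if
\begin{equation}\label{hell}
\int_0^1\Big(\sqrt{w(x)}-\sqrt{\tilde w(x)}\Big)^2\,\frac{\mathrm{d}x}{x}<\infty,
\end{equation}
and mutually singular otherwise. The same criterion therefore compares the allelic partitions of any two coalescent models satisfying \eqref{H}.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{test}:}
Two Poisson processes with equivalent intensities have equivalent laws when the Hellinger distance between the intensities is finite, and singular laws otherwise (Brown 1971).

Suppose \eqref{hell} holds. The weights defining the two Poisson-Kingman laws are both positive exactly on $\{T<1\}$, so these laws are equivalent. Theorem \ref{main} completes this case.

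Conversely, suppose $A$ and $\PK(\tilde\rho\mid1)$ are not singular. Their minimum, normalised, is an exchangeable law absolutely continuous with respect to both $G$ and $\PK(\tilde\rho\mid1)$. Applying \eqref{small} twice shows that the two Poisson processes on $(0,\delta]$ are not singular for small $\delta$. This gives \eqref{hell}. \halmos

\noindent{\bf Remark.} Taking $\tilde w\equiv\vartheta$ on $(0,1]$ gives the Ewens model $\PD(\vartheta)$. Taking $\tilde w(x)=s\alpha x^{-\alpha}/\Gamma(1-\alpha)$ gives $\PD_\alpha$ conditioned on $K_n/n^\alpha\to s$.

For example, let $\Lambda$ be Beta$(\alpha,2-\alpha)$ with $\alpha<2-\sqrt2$, and let $s=\theta(2-\alpha)(1-\alpha)\Gamma(2-\alpha)/\alpha$. Put $\phi(u)=\psi(u)/u$ and $\phi_0(u)=\theta u^{1-\alpha}/(s\alpha)$. Then $w$ and $\tilde w$ have Laplace transforms $\theta/(\theta+\phi)$ and $\theta/\phi_0$.

The L\'evy densities of $\phi$ and $\phi_0$ differ by an integrable function. So $\theta+\phi-\phi_0$ is the transform of a finite signed measure $\varsigma$, and $\tilde w-w=\theta^{-1}w*\tilde w*\varsigma$. By \eqref{wbounds} below, $w(x)=O(x^{-\alpha})$ at $0$. Near $0$, $\varsigma$ consists of an atom and a density $O(y^{\alpha-1})$, so $\tilde w-w=O(x^{1-2\alpha})$. Thus \eqref{hell} holds, and this coalescent is equivalent to the conditioned $\PD_\alpha$ model.

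\subsection{The index $\sqrt2$ cannot be lowered}

The Beta$(\alpha,2-\alpha)$ measure satisfies the first inequality in \eqref{H} with $a=\alpha$. The next theorem shows that Theorem \ref{main} already fails at $a=2-\sqrt2$, whichever subordinator is used.

\begin{theorem}\label{sharp}
Let $\Lambda$ be Beta$(\alpha,2-\alpha)$ with $2-\sqrt2\le\alpha<1$, and let $\theta>0$. Then $A$ is singular to $\PK(\rho\mid1)$ for every L\'evy density $\rho$ for which the latter is defined.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{sharp}:}
Put $\beta=2-\alpha\le\sqrt2$ and $\tau=1+1/\beta-\beta$. Then $\tau\ge\alpha/2$, with equality only at $\beta=\sqrt2$. Also $3-2\beta<\tau<\alpha$.

Realise the mutations as a Poisson process on all branches of the coalescent tree. Let $\ell_n$ be the total external branch length, and $M_n^*$ the number of mutations on external branches. Theorem 1 of Dahmer, Kersting \& Wakolbinger (2014) states that $(\ell_n-c_*n^\alpha)/n^\tau$ converges in law to a nondegenerate $\beta$-stable variable, where $c_*=\beta(\beta-1)\Gamma(\beta)$.

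Given the tree, $M_n^*$ is Poisson$(\theta\ell_n)$. So $(M_n^*-\theta c_*n^\alpha)/n^\tau$ converges to a stable variable, plus an independent normal variable when $\beta=\sqrt2$. In both cases the limit has infinite variance.

We next replace $M_n^*$ by $M_{1n}$. Let $N_n(t)$ count the blocks of the tree at time $t$. Since $\lambda_l\ge c(l-1)^\beta$, Jensen's inequality gives
\[
\frac{\mathrm{d}}{\mathrm{d}t}\EE N_n(t)\le-c\,(\EE N_n(t)-1)^\beta .
\]
Hence $\EE N_n(t)\le\min(n,Ct^{-1/(\beta-1)})$ for $t\le1$.

A mutation at time $t$ can be counted by exactly one of $M_{1n}$ and $M_n^*$ only if one of the (at most) two smallest members of its block has already mutated. Given the tree, this has probability at most $2\theta t$. The expected number of such mutations before time $1$ is therefore at most
\[
2\theta^2\int_0^1t\,\EE N_n(t)\rmd t=O(n^{3-2\beta})=o(n^\tau).
\]
Later mutations contribute a tight amount, since the tree on $\N$ has finite length between time $1$ and its root. Thus $R_n=(M_{1n}-\theta c_*n^\alpha)/n^\tau$ has the same limit law.

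Build the process from Poisson processes of mergers and mutations, and let $\mathcal F_\delta$ be generated by their points up to time $\delta$. Counting only alleles frozen before $\delta$ changes $R_n$ by at most $N_\infty(\delta)n^{-\tau}\to0$, and makes it $\mathcal F_\delta$-measurable. For any probability density $\varphi$, $\EE[\varphi\mid\mathcal F_\delta]\to1$ in $L^1$ as $\delta\downarrow0$. Consequently $R_n$ has the same limit law under every $A'\ll A$.

If $A$ and $\PK(\rho\mid1)$ were not singular, we could take $A'$ to be their normalised minimum. By the proof of Theorem \ref{poisson}, $M_{1n}$ would be asymptotically Poisson in total variation under $A'$. The limit of $R_n$ would then be normal or degenerate, a contradiction. \halmos

\section{Discussion}\label{s5}

The closest earlier results on the allelic spectrum are of first order. Berestycki, Berestycki \& Schweinsberg (2007) found the limits of $M_{jn}/n^\alpha$ for Beta-coalescents. Berestycki, Berestycki \& Limic (2014) related the growth of $K_n$ to the integral of $u/\psi(u)$ for general $\Lambda$ coming down from infinity, and treated the spectrum under regular variation. Theorem \ref{main} concerns the probability of the whole sample, and determines it up to a convergent factor.

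For Beta-coalescents, the fluctuations of branch lengths are known from Kersting (2012), Dahmer, Kersting \& Wakolbinger (2014), and Birkner, Dahmer, Diehl \& Kersting (2022). In that literature $\sqrt2$ is the index at which the Poisson fluctuations of mutation counts overtake those of the tree, and Theorem \ref{sharp} rests on this known comparison. For Kingman's coalescent, \eqref{tv} is due to Arratia, Barbour \& Tavar\'e (1992).

Exact statements point the other way. M\"ohle (2007) showed that the only member of Pitman's two-parameter family arising from a $\Lambda$-coalescent is the Ewens model. Albuquerque, Mac\^edo \& Ospina (2026) extended this to all Gibbs partitions. These results do not conflict with ours, because $Y$ need not be constant.

Our choice of $\Phi$ comes from branching processes. The function $e^{-\Phi}$ is the Laplace transform of the stationary law of a continuous-state branching process with mechanism $\psi(u)+\theta u$ and immigration rate $\theta$ (Pinsky 1972). Links between such branching processes and $\Lambda$-coalescents were developed by Birkner et al.\ (2005) and Bertoin \& Le Gall (2006). The proof above uses no coupling with a branching process. It needs only the algebraic identity \eqref{key}, which makes the leading errors in M\"ohle's recursion cancel.

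For statistical purposes, \eqref{formula} says that the log-likelihood at the true parameter equals an explicit sum over alleles, up to a term that converges in probability. We do not evaluate $Y$, and we claim no uniformity over parameters or over atypical spectra. Condition \eqref{H} has the best possible exponent, but we have not shown that it is necessary for an individual $\Lambda$.

\section{Appendix: Proofs of Lemmas \ref{L1} and \ref{L2}}

Increasing $a$ preserves \eqref{H}, so assume $1/2<a<2-\sqrt2$. Put $b=2-a$ and $\gamma=2-2a$. Then
\[
b^2>2,\qquad0<\gamma<1,\qquad1-3a/2>0.12,\qquad a(1-a)/2>0.12 .
\]
Write $\psi_\theta(u)=\theta u+\psi(u)$ and $\omega(x)=1/\Lambda[0,x\wedge1]$. The function $\omega$ is nonincreasing, and $\omega(rx)\le C(1\vee r^{-a})\omega(x)$ for all $r,x>0$. Splitting $[1/u,1]$ into dyadic intervals, \eqref{H} gives, for $1\le v\le u$,
\begin{equation}\label{scale}
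\psi_\theta(u)\asymp\psi(u)\asymp\int\min(u^2,u/y)\Lambda(\mathrm{d}y)\asymp\frac{u^2}{\omega(1/u)},
\qquad\psi(v)\le C(v/u)^b\psi(u).
\end{equation}

\subsection{Proof of Lemma \ref{L1}}

We have
\[
\phi(z):=\frac{\psi(z)}z=\int\frac{k(zy)}y\,\Lambda(\mathrm{d}y),\qquad k(\zeta)=\int_0^1(1-e^{-\zeta s})\rmd s .
\]
So $\phi$ is the Laplace exponent of a subordinator. Hence $\Phi'=\theta/(\theta+\phi)$ is the transform of that subordinator at an independent exponential time of rate $\theta$. This law has unbounded support, and it has no atom at $0$ because $\phi(\infty)=\infty$. We show that it has a density $w$ satisfying, for $0<x<x'$,
\begin{equation}\label{wbounds}
w\le C\omega\ \text{on }(0,\infty),\qquad w\ge c\,\omega\ \text{on }(0,3],\qquad
|w(x')-w(x)|\le C\omega(x)\Big(\frac{x'}x-1\Big)^\gamma .
\end{equation}

The function $k$ maps the closed first quadrant into itself. Indeed, $\Re k>0$ there except at $0$, and $\Im k$ is the integral of a sine against a nonincreasing positive function. Also $k(\zeta)\sim\zeta/2$ at $0$ and $k\to1$ at infinity, so $|k(\zeta)|\asymp1\wedge|\zeta|$.

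Let $z=v+\mathrm{i}t$ with $v\ge0$ and $|z|\ge1$, and put $\bar v=v\vee1$. The facts just noted, conjugation symmetry and \eqref{scale} give
\[
|\psi_\theta(z)|\ge c\,\psi(|z|),\qquad|\psi_\theta'(z)|\le\frac{C\psi(|z|)}{|z|},\qquad
|\psi''(z)|\le\int e^{-vy}\Lambda(\mathrm{d}y)\le\frac{C\psi(\bar v)}{\bar v^2}.
\]
Differentiate $\Phi'(z)=\theta z/\psi_\theta(z)$ twice. Since $\psi(u)/u^2$ is nonincreasing, we obtain
\[
|\Phi'''(z)|\le\frac{C|z|\,\psi(\bar v)}{\bar v^2\,\psi(|z|)^2}\le\frac{C}{\bar v\,\psi(\bar v)}\,(1+|t|/\bar v)^{-1-\gamma}.
\]
The last bound also holds for $|z|\le1$, because $\phi$ is entire and $\Re\phi\ge0$.

By Fourier inversion, $w$ exists and $g(x)=x^2e^{-vx}w(x)$ satisfies
\[
|g|\le C/\psi(\bar v),\qquad|g(x+h)-g(x)|\le C(h\bar v)^\gamma/\psi(\bar v).
\]
Take $v=1/x$ if $x\le1$, and $v=0$ otherwise. This gives the first bound in \eqref{wbounds}, and the third for $x'\le2x$. For $x'>2x$ the third follows from the first.

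For the lower bound, let $F(x)=\int_0^xw$. Its Laplace transform is $\theta/\psi_\theta$, so $F/\theta$ is the scale function of a spectrally negative L\'evy process. For such a function, $F'/F$ is the tail of the excursion height measure (Bertoin 1996, proof of Theorem VII.8; Kyprianou 2014, Lemma 8.2). Thus $w/F$ is nonincreasing. As the support of $w$ is unbounded, $w$ is everywhere positive.

Let $x\le1$. We have $F(x)\le Cx\omega(x)$. For $u\ge1/x$,
\[
c\,\omega(x)/u\le\Phi'(u)\le F(x)+C\omega(x)e^{-ux}/u .
\]
Taking $ux$ to be a large constant gives $F(x)\asymp x\omega(x)$. Hence $F(Kx)\ge2F(x)$ for a large constant $K$ and all $x\le1/K$. By monotonicity, $w(x)/F(x)\ge(\log2)/(Kx)$ for those $x$. Continuity and positivity on $[1/K,3]$ complete \eqref{wbounds}.

Put $g_j(x)=x^{j-1}w(x)$. Since $\Phi(\infty)=\infty$, $T$ has no atom at $0$. Differentiating $e^{-\Phi}$ three times shows that, almost everywhere,
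\[
z^3f=\chi*f,\qquad\chi=g_3+3g_1*g_2+g_1*g_1*g_1 .
\]
The function $\chi$ is continuous, and $\chi(x)=O(x^{2-3a})\to0$ at $0$. So $f$ has a continuous version on $(0,\infty)$.

A convolution of locally integrable functions that are continuous on $(0,\infty)$ is again continuous there. Therefore $f(z)=z^{-1}(w*f)(z)$ is itself continuous. It is positive because $w>0$ and $\PP(T<z)>0$.

Finally, apply Mecke's formula in the definition of $G^z$. Distinguish whether the added point is one of the $k$ sampled alleles, and use $(w*f)(x)=xf(x)$ and $g_{j+1}=xg_j$. This gives the standard formula
\[
z^nf(z)G^z(\bn)=(f*g_{n_1}*\dots*g_{n_k})(z),
\]
which is continuous in $z$. Taking Laplace transforms at $n$ gives \eqref{mix}. \halmos

\subsection{Proof of Lemma \ref{L2}}

\noindent{\it The weights.}
A dot denotes $u\,\partial/\partial u$. Put $\sigma_j=\dot w_j/w_j$, and $w_j=0$ for $j\le0$. For $u\ge1$ and $1\le j\le3u$, we claim that
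\begin{gather}
w_j\asymp\omega(j/u),\qquad|\sigma_j|\le Cj^{a-1/2},\qquad|\dot\sigma_j|\le Cj^a,\label{e1}\\
|\sigma_j-\sigma_{j-d}|\le Cd\,j^{a-1}\quad(d<j),\qquad|w_{j-d}-w_j|\le Cw_j(d/j)^\gamma\quad(d\le j/2).\label{e2}
\end{gather}

Let $\Gamma_j$ be a standard gamma variable of shape $j$. Then $w_j=\EE w(\Gamma_j/u)$, and \eqref{wbounds} gives the first claim. Differentiating the gamma density,
\[
\dot w_j=\EE[(j-\Gamma_j)w(\Gamma_j/u)],\qquad\ddot w_j=\EE[\{(j-\Gamma_j)^2-\Gamma_j\}w(\Gamma_j/u)].
\]
Both polynomial factors have mean zero, so we may subtract $w(j/u)$ from $w(\Gamma_j/u)$. With $R=\Gamma_j/j$, the difference is at most $C\omega(j/u)(1\vee R^{-a})|R-1|^\gamma$ in absolute value.

By H\"older's inequality, $\EE[(1\vee R^{-a})|R-1|^q]=O(j^{-q/2})$ for each fixed $q>0$. Thus $|\dot w_j|\le Cw_jj^{(1-\gamma)/2}$ and $|\ddot w_j|\le Cw_jj^{1-\gamma/2}$. Since $\dot\sigma_j=\ddot w_j/w_j-\sigma_j^2$, this proves \eqref{e1}.

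The formula for $\dot w_j$ also gives
\begin{equation}\label{next}
w_{j+1}/w_j=1-\sigma_j/j .
\end{equation}
Differentiating \eqref{next} yields $|\sigma_{j+1}-\sigma_j|\le C|\dot\sigma_j|/j$ for $j+1\le3u$. Summing gives the first part of \eqref{e2}. For the second part, write $\Gamma_j=\Gamma_{j-d}+\Gamma'_d$ with independent terms, and apply the third bound in \eqref{wbounds}. The negative moment required has order $a+\gamma<2$, so it is finite when $j-d\ge2$. The remaining case $j=2$, $d=1$ follows from \eqref{e1}.

\medskip\noindent{\it The rates.}
Fix a large $n$. From now on $w_j$, $\sigma_j$, $\mu_j$, $\psi$ and $\psi_\theta$ are evaluated at $u=n$ unless another argument is shown. For $d\ge1$, put
\[
r_d=\binom n{d+1}\lambda_{n,d+1},\qquad r_d^*=\int e^{-ny}\frac{(ny)^{d+1}}{(d+1)!}\,\frac{\Lambda(\mathrm{d}y)}{y^2},
\]
with $r_d=0$ for $d\ge n$. These integrate $\PP(X=d+1)$ against $y^{-2}\Lambda(\mathrm{d}y)$, where $X$ is binomial$(n,y)$ or Poisson$(ny)$ respectively. In both cases $\EE(X-1)_+\le ny$ and $\EE(X-1)_+^2\le(ny)^2$.

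The total variation distance between the two laws is at most $\min(y,ny^2)$ (Barbour \& Hall 1984). Together with \eqref{scale}, these facts give, for $1\le l\le n$,
\begin{equation}\label{rates}
\sum_d(r_d+r_d^*)\min\Big\{\frac{d^2}{l^2},\frac dl\Big\}\le C\psi(n/l)\le Cl^{-b}\psi,
\qquad\sum_d|r_d-r_d^*|\le\frac{C\psi}n .
\end{equation}
Also $\lambda_n\ge r_1\ge c\psi$, and $\sum_dd\,r_d^*=\psi$.

The function $\sum_jw_js^{j-1}=n\Phi'(n(1-s))$, multiplied by
\[
\psi_\theta(n(1-s))=\psi_\theta-ns\psi_\theta'+\sum_dr_d^*s^{d+1},
\]
equals $\theta n^2(1-s)$. The constant term gives $w_1=\theta n^2/\psi_\theta$. Setting $s=1$ in the last display gives $\sum_dr_d^*=n\psi_\theta'-\psi_\theta$. Comparing coefficients of $s^j$, and using \eqref{next}, we obtain the exact identity
\begin{equation}\label{key}
j\sum_{d\ge1}r_d^*\Big(\frac{w_{j-d}}{w_j}-1\Big)=\psi_\theta\,(\sigma_j-\one_{\{j=1\}}),\qquad j\ge1 .
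\end{equation}

\medskip\noindent{\it The cutoff.}
Since $b(1-a/2)=b^2/2>1$, we can fix $0<\veps\le0.01$ with $b(1-a/2-2\veps)\ge1+\veps$. Set
\[
D=n^{a/2+\veps},\qquad L=L_n=n^{1-a/2-2\veps},\qquad\delta_d=dD/n .
\]
Then $L^{-b}\le n^{-1-\veps}$, and $\delta_d\le n^{-\veps}$ for $d\le L$. Part (iii) of the lemma follows from \eqref{rates} with $l=L$.

\medskip\noindent{\it The contribution of one block.}
For $1\le j\le n$, define
\[
h(j,d)=\frac jn\Big|\frac{w_{j-d}}{w_j}-1\Big|,\qquad e_d=|r_d-r_d^*|+\delta_dr_d^*,\qquad
\zeta(j)=\frac1\psi\sum_{d\le L}e_d\,h(j,d).
\]
We claim that
\begin{equation}\label{zeta}
\sum_{j\le n}\mu_j\zeta(j)\le Cn^{-1.06},\qquad\max_{j\le n}\zeta(j)\le Cn^{-1.06}.
\end{equation}
First, \eqref{rates} and a dyadic decomposition give $\sum_{d\le L}d^br_d^*\le C\psi\log n$. Hence
\begin{equation}\label{ed}
\frac1\psi\sum_{d\le L}e_d\Big(\frac dn\Big)^{1-a}\le\frac Cn\Big(\frac Ln\Big)^{1-a}+CDn^{-b}\log n\le Cn^{-1.1}.
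\end{equation}
Use $w_j\le C(n/j)^a$ for $j<2d$, and \eqref{e2} for $j\ge2d$. Since $a+\gamma>1$,
\[
\sum_{j\le n}\mu_jh(j,d)=\frac1n\sum_{j\le n}|w_{j-d}-w_j|\le C(d/n)^{1-a}.
\]
With \eqref{ed}, this proves the first claim.

For the second claim, $h(j,d)\le C(d/n)^{1-a}$ holds in each of three cases:
\begin{itemize}
\item when $d\ge j$, since then $h=j/n$;
\item when $d\le j/2$, by \eqref{e2};
\item when $j/2<d<j\le\sqrt n$, since then $h\le Cj^{1+a}/n$.
\end{itemize}
These terms are covered by \eqref{ed}.

There remain the terms with $j/2<d<j$ and $\sqrt n<j<2L$. For them $e_d\le2(r_d+r_d^*)$ and $h(j,d)\le Cn^{-1}j^{1+a}(j-d)^{-a}$. Let $X$ be as above, and put $\xi=\min\{1,(ny/j)^2\}$. On this range of $d$, the probabilities $\PP(X=d+1)$ have sum at most $C\xi$, and each is at most $C\xi j^{-1/2}$.

To see the latter bound, Stirling's formula bounds these probabilities by $Cj^{-1/2}$ uniformly in $y$. Moreover $m(m-1)\PP(X=m)\le(ny)^2\PP(X'=m-2)$, where $X'$ is binomial$(n-2,y)$ or Poisson$(ny)$, and Stirling's bound applies to $X'$ too.

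Splitting the sum at $j-d=\sqrt j$ gives $\sum_d\PP(X=d+1)(j-d)^{-a}\le C\xi j^{-a/2}$. Integrate against $y^{-2}\Lambda(\mathrm{d}y)$. The remaining terms then contribute to $\zeta(j)$ at most
\[
Cn^{-1}j^{1+a/2}\,\psi(n/j)/\psi\le Cn^{-1}j^{3a/2-1}\le Cn^{-1.06}.
\]
This proves \eqref{zeta}.

\medskip\noindent{\it The sets $\cG_n$ and $\cG_n'$.}
Put
\[
V(\bn,u)=u\frac{\partial}{\partial u}\log p_u(\bn)=\sum_i\sigma_{n_i}(u)-w_1(u).
\]
Let $\cG_n$ consist of the partitions of $[n]$ with
\begin{equation}\label{good}
|V(\bn,n)|\le D,\qquad\sum_in_i^a\le D^2,\qquad\sum_i\zeta(n_i)\le n^{-1-\veps}.
\end{equation}
Define $\cG_n'$ by doubling the three right-hand sides. By \eqref{e1} and \eqref{zeta}, one block contributes at most $Cn^{a-1/2}$, $n^a$ and $Cn^{-1.06}$ to the three statistics. Each is of smaller order than its threshold, which proves (iv).

Since $\sum_j\mu_j=\Phi(n)$, the $p$-mass of a spectrum is $n$ times the probability that $(Z_{jn})_{j\ge1}$ equals it. By \eqref{next}, for such a spectrum
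\[
V=\sum_{j\le n}\sigma_j(Z_{jn}-\mu_j)-w_{n+1},\qquad w_{n+1}\le C .
\]
As $\mu_j\le Cn^aj^{-1-a}$, we have $\sum_{j\le n}\sigma_j^2\mu_j\le Cn^a$ and $\sum_{j\le n}j^a\mu_j\le Cn^a\log n$. The exponential formula for Poisson variables, with \eqref{e1} and \eqref{zeta}, shows that each of
\[
\pm n^{-a/2}\sum_{j\le n}\sigma_j(Z_{jn}-\mu_j),\qquad n^{-a}\sum_{j\le n}j^aZ_{jn},\qquad n^{1.06}\sum_{j\le n}\zeta(j)Z_{jn}
\]
has exponential moment at most $n^C$. By Markov's inequality, the $p$-mass of the complement of $\cG_n$ decays faster than any power of $n$. This is the second part of (ii).

\medskip\noindent{\it Changing the argument $u$.}
Let $d\le L$. Suppose that $\bn'$ has sum at most $n$, that $\sum_i(n_i')^a\le2D^2$, and that $|V(\bn',u)|\le3D$ for some $u\in[n-d,n]$. By \eqref{e1}, $|\dot V(\bn',\cdot)|\le CD^2$ on this interval. Taylor's formula gives
\begin{equation}\label{taylor}
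\frac{p_{n-d}(\bn')}{p_n(\bn')}=1-\frac dnV(\bn',n)+O(\delta_d^2)=1+O(\delta_d).
\end{equation}
Directly from \eqref{p}, for $\bn$ with sum $n$,
\begin{equation}\label{ratios}
\binom{n_i}{d+1}\lambda_{n,d+1}\frac{p_n(\bn-d\mathbf{e}_i)}{p_n(\bn)}=r_d\,\frac{n_i}n\,\frac{w_{n_i-d}}{w_{n_i}},
\qquad\frac{p_n(\bn\setminus i)}{p_n(\bn)}=\frac{n-1}{w_1}\quad(n_i=1).
\end{equation}

Apply \eqref{taylor} to the members of $\cG_{n-d}$, with $u=n-d$. This gives $\cT(p\one_\cG)\le C\cT p_n$ on partitions of $[n]$. Since $w_{j-d}/w_j\le Cn^a$ and $w_1\ge c$, \eqref{ratios} gives $\cT p_n\le Cnp$. This completes (ii).

\medskip\noindent{\it Proof of (i).}
Let $\bn\in\cG_n'$ have $m_1$ singletons, and write $V=V(\bn,n)$. Put
\[
X_d=\sum_i\frac{n_i}n\,\frac{w_{n_i-d}}{w_{n_i}},\qquad H_d=\sum_ih(n_i,d).
\]
Sum \eqref{key} over the blocks and divide by $n$. Using $w_1=\theta n^2/\psi_\theta$ and $\psi_\theta=\theta n+\sum_dd\,r_d^*$, we get
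\begin{equation}\label{cancel}
\theta n\Big(\frac{m_1}{w_1}-1\Big)=\theta V+\sum_{d\ge1}r_d^*\Big(\frac dnV+1-X_d\Big).
\end{equation}

For $d\le L$ and $n_i>d$, let $E_{i,d}$ be the ratio in \eqref{taylor} at $\bn'=\bn-d\mathbf{e}_i$. For $n_i\le d$, put $E_{i,d}=1-dV/n$. By \eqref{taylor} and \eqref{e2},
\[
E_{i,d}-1=-\frac dnV+O\Big(\frac{d^2}n\,n_i^{a-1}+\delta_d^2\Big),\qquad E_{i,d}-1=O(\delta_d).
\]
Let $\widetilde X_d$ be the sum $X_d$ with its $i$th term multiplied by $E_{i,d}$. In $\widetilde X_d-X_d$, replacing each ratio $w_{n_i-d}/w_{n_i}$ by $1$ costs $O(\delta_dH_d)$. Since $\sum_in_i^a\le2D^2$, it follows that
\begin{equation}\label{X}
\widetilde X_d-X_d+\frac dnV=O(\delta_d^2+\delta_dH_d),\qquad\widetilde X_d-1=O(\delta_d+H_d).
\end{equation}

By \eqref{ratios}, the merger terms in $(\lambda_n+\theta n)\cT p/p$ sum to $\sum_{d\le L}r_d\widetilde X_d$. By \eqref{taylor} with $d=1$, and because $m_1\le2D^2$, the mutation terms sum to $\theta nm_1/w_1+O(\psi D^3/n^2)$. Now use $\lambda_n\ge\sum_{d\le L}r_d$ and substitute \eqref{cancel}:
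\begin{align*}
(\lambda_n+\theta n)\Big(\frac{\cT p}p-1\Big)\le{}&\sum_{d\le L}(r_d-r_d^*)(\widetilde X_d-1)
+\sum_{d\le L}r_d^*\Big(\widetilde X_d-X_d+\frac dnV\Big)\\
&+\sum_{d>L}r_d^*\Big(\frac dnV+1-X_d\Big)+\theta V+\frac{C\psi D^3}{n^2}.
\end{align*}
By \eqref{X}, together with $X_d\ge0$ and $\delta_d\le d/L$, the right side is at most a constant times
\[
\psi\sum_i\zeta(n_i)+n^{-\veps}\sum_d|r_d-r_d^*|+\sum_dr_d^*\min\Big\{\frac{d^2}{L^2},\frac dL\Big\}+D+\frac{\psi D^3}{n^2}.
\]
Each term is at most $C\psi n^{-1-\veps}$. For the first, this is the definition of $\cG_n'$. For the second and third, it follows from \eqref{rates} and $L^{-b}\le n^{-1-\veps}$. For the last two, it follows from $\psi\ge cn^b$ and $1-3a/2>0.12$. Dividing by $\lambda_n+\theta n\ge c\psi$ proves (i). \halmos

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}\small
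\item Albuquerque, R.R., Mac\^edo, A.M.S. \& Ospina, R. (2026) Allelic partitions of $\Lambda$-coalescents given the number of alleles: sufficiency and Gibbs rigidity. arXiv:2611.30994.
\item Arratia, R., Barbour, A.D. \& Tavar\'e, S. (1992) Poisson process approximations for the Ewens sampling formula. {\em Ann. Appl. Probab.}, 2, 519--535.
\item Barbour, A.D. \& Hall, P. (1984) On the rate of Poisson convergence. {\em Math. Proc. Camb. Phil. Soc.}, 95, 473--480.
\item Berestycki, J., Berestycki, N. \& Limic, V. (2014) Asymptotic sampling formulae for $\Lambda$-coalescents. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 50, 715--731.
\item Berestycki, J., Berestycki, N. \& Schweinsberg, J. (2007) Beta-coalescents and continuous stable random trees. {\em Ann. Probab.}, 35, 1835--1887.
\item Bertoin, J. (1996) {\em L\'evy Processes}. Cambridge University Press.
\item Bertoin, J. \& Le Gall, J.-F. (2006) Stochastic flows associated to coalescent processes III: limit theorems. {\em Illinois J. Math.}, 50, 147--181.
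\item Birkner, M., Blath, J., Capaldo, M., Etheridge, A., M\"ohle, M., Schweinsberg, J. \& Wakolbinger, A. (2005) Alpha-stable branching and Beta-coalescents. {\em Electron. J. Probab.}, 10, 303--325.
\item Birkner, M., Dahmer, I., Diehl, C.S. \& Kersting, G. (2022) The joint fluctuations of the lengths of the Beta$(2-\alpha,\alpha)$-coalescents. arXiv:2009.13642.
\item Brown, M. (1971) Discrimination of Poisson processes. {\em Ann. Math. Statist.}, 42, 773--776.
\item Dahmer, I., Kersting, G. \& Wakolbinger, A. (2014) The total external branch length of Beta-coalescents. {\em Combin. Probab. Comput.}, 23, 1010--1027.
\item Dong, R., Gnedin, A. \& Pitman, J. (2007) Exchangeable partitions derived from Markovian coalescents. {\em Ann. Appl. Probab.}, 17, 1172--1201.
\item Ewens, W.J. (1972) The sampling theory of selectively neutral alleles. {\em Theoret. Pop. Biol.}, 3, 87--112.
\item Kersting, G. (2012) The asymptotic distribution of the length of Beta-coalescent trees. {\em Ann. Appl. Probab.}, 22, 2086--2107.
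\item Kingman, J.F.C. (1975) Random discrete distributions. {\em J. Roy. Statist. Soc. B}, 37, 1--22.
\item Kingman, J.F.C. (1982) The coalescent. {\em Stoch. Proc. Appl.}, 13, 235--248.
\item Kyprianou, A.E. (2014) {\em Fluctuations of L\'evy Processes with Applications}, 2nd ed. Springer.
\item Maller, R. \& Shemehsavar, S. (2023) Limiting behaviour of Poisson-Dirichlet and generalised Poisson-Dirichlet distributions. arXiv preprint.
\item M\"ohle, M. (2006) On sampling distributions for coalescent processes with simultaneous multiple collisions. {\em Bernoulli}, 12, 35--53.
\item M\"ohle, M. (2007) On a class of non-regenerative sampling distributions. {\em Combin. Probab. Comput.}, 16, 435--444.
\item Perman, M., Pitman, J. \& Yor, M. (1992) Size-biased sampling of Poisson point processes and excursions. {\em Probab. Theory Relat. Fields}, 92, 21--39.
\item Pinsky, M.A. (1972) Limit theorems for continuous state branching processes with immigration. {\em Bull. Amer. Math. Soc.}, 78, 242--244.
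\item Pitman, J. (1999) Coalescents with multiple collisions. {\em Ann. Probab.}, 27, 1870--1902.
\item Pitman, J. (2003) Poisson-Kingman partitions. {\em IMS Lecture Notes Monogr. Ser.}, 40, 1--34.
\item Sagitov, S. (1999) The general coalescent with asynchronous mergers of ancestral lines. {\em J. Appl. Probab.}, 36, 1116--1125.
\end{list}

\end{document}
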